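\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Gap}{Gap}

\title{Competitive Self-Play without Convexity\\ by Reverse Replay of Past Opponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-play combines a single-agent learner with a rule for choosing its opponents. Zhong, Zhou and Peng proved that a suitable rule leads to equilibrium if the payoff is convex-concave and the candidate opponents are sufficiently rich. We give a different rule that needs neither assumption. Take a zero-sum game with compact policy spaces and a continuous payoff, and two learners whose updates are continuous and never do worse against a fixed opponent. Our rule chooses only who moves, which mixture of past checkpoints it faces, and how much of the update it takes. From every initialization it reaches a pair at which neither update gains more than $\eps$. For projected gradient learners in a smooth game, such a pair is an approximate first-order equilibrium. If the learners have no spurious rest points, as with tabular policy gradient in two-player discounted stochastic games with a fully supported initial state, the duality gap of the last iterate tends to zero. The rule must predict the learners' updates; for gradient learners, gradients at pairs of checkpoints suffice. We also prove that random batches of uniformly sampled past opponents, chosen with no knowledge of the game, make a positive fraction of all iterates approximately stationary. These guarantees are not efficient: our explicit bounds for self-generated opponents are exponential in the dimension. All proofs rest on one observation. If each player meets the other's policies in reverse order, their gains telescope.
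\end{abstract}

\noindent\textbf{Keywords:} self-play, opponent selection, nonconvex-nonconcave games, policy optimization

\section{Introduction}

Self-play has produced strong agents for Go, simulated wrestling, Dota~2 and StarCraft~II \cite{silver,bansal,berner,vinyals}. Each of these systems contains a learning algorithm that improves a policy against given opponents, and a rule that decides who those opponents are. The rule usually draws on stored checkpoints.

Zhong, Zhou and Peng \cite{zzp} asked for a principled rule. Following the perturbation method for saddle points \cite{kr}, they train each agent against its hardest opponent in a candidate set. They prove that, with adaptive learning rates and a stopping test, this yields an approximate equilibrium. The proof has two substantial hypotheses. The payoff must be convex-concave, which generally fails for neural policies and even for tabular policies in stochastic games. The candidate sets must also be so rich that a pair which does well against them is an equilibrium (their Assumptions B.2 and B.4). Nothing ensures that training produces such sets.

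These hypotheses are not artifacts of the proof. Without convexity, the usual gradient methods can be attracted to cycles that contain no stationary point \cite{hsieh}. The hardest-opponent rule can also fail, even when every policy is a candidate (Sec.~\ref{sec:hard}).

We ask whether the learners' own past contains enough opponents to reach equilibrium anyway. The starting point is that one player's ascent, read backward in time, is a descent. Suppose Player~1 trains against the policies of Player~2 in reverse order, while Player~2 trains against those of Player~1 in reverse order. The two runs then form a single path along which the payoff only falls. The total fall is bounded, so somewhere on the path neither player gains much. This schedule is circular, since each run needs the future of the other. Brouwer's theorem resolves the circularity: the stored checkpoints either support an approximate version of the schedule, or can be used to produce a checkpoint far from all earlier ones. By compactness the second case cannot recur forever.

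We obtain the following results for compact policy spaces, a continuous payoff, and continuous learners that never do worse against a fixed opponent. The rule may choose who moves and may shorten an update.
\begin{enumerate}[label=(\arabic*),itemsep=1pt]
\item Any compact candidate sets that are closed under training contain a stationary pair. From any start in these sets, a suitable order of opponents brings the one-step gains down to $O(1/N)$ in $N$ updates, whatever the dimension (Thm.~\ref{thm:closed}).
\item Using only past checkpoints, a rule that can predict the learners reaches an $\eps$-stationary pair in every such game. If there are no spurious rest points, its last iterate converges to the set of Nash equilibria (Thm.~\ref{thm:main}). This is our main result.
\item For gradient learners with equally many parameters, and a generic $C^2$ game without boundary equilibria, some finite schedule of past opponents ends exactly at a first-order equilibrium (Thm.~\ref{thm:exact}).
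\item Uniformly random past opponents, drawn in batches of random unbounded size, almost surely make a positive fraction of the iterates $\eps$-stationary (Thm.~\ref{thm:random}).
\end{enumerate}
Sec.~\ref{sec:examples} applies these results to stochastic games, including games between two teams. It also shows that both the use of old opponents and the zero-sum property are necessary. Our results concern what opponent selection can achieve, and we do not claim a fast algorithm.

\section{Related Work}

Training against an archive goes back to fictitious play \cite{brown} and to the hall of fame in coevolution \cite{rosin}. Double oracle methods \cite{mcmahan,psro} also enlarge an archive, but they call a best-response oracle and return a mixture of its members. Our learners only make local improvements, and our guarantees concern their current policies.

Most last-iterate results change the learner. Examples are extragradient for convex-concave payoffs \cite{korpelevich}, negative step sizes \cite{shugart}, preconditioning for games with hidden convexity \cite{sakos}, and specially designed updates for Markov games \cite{wei,zhang}. In their settings these methods are far faster than ours. Plain policy gradient with two time scales gives a guarantee for the slower player, on average over its iterates \cite{dfg}.

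For general smooth payoffs, the closest result is STay-ON-the-Ridge \cite{stonr}. It reaches an approximate first-order equilibrium by a topological argument. It uses second derivatives, a prescribed initial point and nondegeneracy assumptions, and it sets the direction of motion itself. First-order methods have also been developed for local minimax points of the sequential game \cite{localminimax}. In our setting the rule cannot set parameters or directions, and every move is the given learner's own response to stored opponents. With value and gradient queries, finding a first-order equilibrium requires a number of queries exponential in $1/\eps$ or in the dimension \cite{bcch}. The problem is PPAD-hard already for two-team games \cite{bcch2,apsy}.

Several ingredients have precedents. Sets closed under best replies, and their role in learning from sampled histories, are classical for finite games \cite{basu,young,hurkens}. Pairing a forward equation with a backward one through a fixed point is standard in mean field games \cite{lasry}. Thm.~\ref{thm:closed} is in the spirit of Conley's existence arguments for invariant sets \cite{conley}. The alternative between making progress and discovering something new follows \cite{kearns}. To our knowledge, reverse replay and the resulting guarantees for self-play are new.

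\section{Method}

Let $X,Y$ be compact metric spaces of policies and let $f\colon X\times Y\to\R$ be continuous. Player~1 chooses $x$ to minimize $f$, and Player~2 chooses $y$ to maximize it. Fix $\Delta>0$ with $\Delta\ge\max f-\min f$. The duality gap is
\[
\Gap(x,y)=\max_v f(x,v)-\min_u f(u,y)\in[0,\Delta].
\]
Write $\cP(X),\cP(Y)$ for the probability measures on $X,Y$ with the Wasserstein-1 metric. We identify a policy with its point mass.

\paragraph{Learners.}
Player~1's learner maps a policy $x$, an opponent mixture $\nu\in\cP(Y)$ and an \emph{effort} $\tau\in[0,1]$ to a new policy $T_\tau(x,\nu)\in X$. Player~2's learner is $S_\tau(y,\mu)\in Y$. The effort plays the role of the adaptive learning rate in \cite{zzp}.

\begin{assumption}\label{a:learn}
The maps $T,S$ are jointly continuous, and zero effort leaves the policy unchanged. For all $\tau,x,y$,
\[
f(T_\tau(x,y),y)\le f(x,y)\le f(x,S_\tau(y,x)).
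\]
\end{assumption}

The sum of the two one-step gains is
\[
E_\tau(x,y)=f(x,S_\tau(y,x))-f(T_\tau(x,y),y)\in[0,\Gap(x,y)].
\]
Fix a continuous \emph{residual} $\rho$ with $0\le\rho\le E_1$, for example $\rho=E_1$. A pair is \emph{$\eps$-stationary} if $\rho\le\eps$ there.

A \emph{checkpoint} is a policy that a player has held, including its current one. In a \emph{legal update}, one player applies its learner against a mixture of the other player's checkpoints. Policies are never copied, reset or averaged.

\paragraph{Gradient learners.}
In the main example, $X,Y\subset\R^d$ are compact and convex with diameter at most $D$. Both partial gradients of $f$ have norm at most $G$ and are $L$-Lipschitz in each argument. We take $\Delta=2GD$. For a constant $0<\eta\le1/L$, put
\[
T_\tau(x,\nu)=\Pi_X\big(x-\tau\eta\,\mathbb E_{v\sim\nu}\nabla_xf(x,v)\big),\qquad
S_\tau(y,\mu)=\Pi_Y\big(y+\tau\eta\,\mathbb E_{u\sim\mu}\nabla_yf(u,y)\big),
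\]
where $\Pi$ is Euclidean projection. For $x^+=T_\tau(x,y)$ and all $u\in X$, the projection inequality reads
\[
\tau\eta\ip{\nabla_xf(x,y)}{x^+-u}\le\ip{x-x^+}{x^+-u}.
\]
Taking $u=x$ and using smoothness shows that the step gains at least $\|x-x^+\|^2/(2\eta)$. So A\ref{a:learn} holds. For these learners we use the residual
\[
\rho(x,y)=\big(\|x-T_1(x,y)\|^2+\|y-S_1(y,x)\|^2\big)/(2\eta).
\]
The same inequality with $\tau=1$ and general $u$ gives
\begin{equation}\label{eq:w}
w(x,y):=\max_{u\in X}\ip{\nabla_xf}{x-u}+\max_{v\in Y}\ip{\nabla_yf}{v-y}\le 2(G+D/\eta)\sqrt{\eta\rho(x,y)}.
\end{equation}
The zeros of $\rho$ and $w$ coincide. They are the \emph{first-order equilibria}.

\paragraph{Reverse replay.}
For an integer $N\ge1$ and a real $h\in[0,N]$, set $\tau_t=\min\{1,(h-t+1)_+\}$ for $t=1,\dots,N$. These efforts equal one for $t\le h$, and at most one of the others is nonzero.

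\begin{definition}
An \emph{$s$-ladder} of length $N$ and height $h$ from $(x,y)$ consists of sequences $a_1=x,a_2,\dots,a_{N+1}$ and $b_N=y,b_{N-1},\dots,b_0$ such that, for $1\le t\le N$,
\[
\dist\big(a_{t+1},T_{\tau_t}(a_t,b_t)\big)\le s,\qquad \dist\big(b_{t-1},S_{\tau_t}(b_t,a_t)\big)\le s,
\]
with $a_{t+1}=a_t$ and $b_{t-1}=b_t$ whenever $\tau_t=0$. Its \emph{rungs} are the pairs $(a_t,b_t)$, $1\le t\le N$.
\end{definition}

Player~1 runs through the indices upward and Player~2 runs through them downward. In a $0$-ladder, $E_{\tau_t}(a_t,b_t)=f(a_t,b_{t-1})-f(a_{t+1},b_t)$, and these terms telescope.

To make a ladder legal, we replace each opponent by nearby checkpoints. For a finite nonempty $A\subset X$, let $\mu_A(x)\in\cP(A)$ be the point mass at $x$ if $x\in A$. Otherwise let it weight $a\in A$ in proportion to $(2\dist(x,A)-\dist(x,a))_+$. The map $\mu_A$ is continuous, because it is constant near each point of $A$ and its normalizer is positive elsewhere. The measure $\mu_A(x)$ is supported within $2\dist(x,A)$ of $x$. Define $\nu_B$ in the same way for $B\subset Y$. We will solve
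\begin{equation}\label{eq:replay}
a_1=x,\quad b_N=y,\qquad a_{t+1}=T_{\tau_t}(a_t,\nu_B(b_t)),\quad b_{t-1}=S_{\tau_t}(b_t,\mu_A(a_t)),
\end{equation}
and measure how far the solution strays from the checkpoints by
\[
R=\max_{1\le t\le N}\max\{\dist(a_t,A),\dist(b_t,B)\}.
\]

Let $\omega(s)$ be the largest change in $f$ when one argument moves by at most $s$. Let $s(\delta)$ be the largest change in the output of $T$ or $S$ when a single opponent is replaced by a mixture supported within $4\delta$ of it. Both tend to zero with their arguments. If $R\le2\delta$, a solution of \eqref{eq:replay} is an $s(\delta)$-ladder.

Put $N(r)=\lceil8\Delta/r\rceil$. Fix a positive nondecreasing function $\delta(r)$, tending to zero with $r$, such that
\begin{equation}\label{eq:delta}
2N(r)\,\omega\big(s(\delta(r))\big)\le r/8 .
\end{equation}
The largest power of two that is at most $r$ and satisfies \eqref{eq:delta} will do.

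\begin{algo}[Self-play by reverse replay]\label{alg}
Repeat the following \emph{stage} from the current pair $(x,y)$.
\begin{enumerate}[itemsep=0pt]
\item Let $r=\rho(x,y)$, and stop if $r=0$. Set $N=N(r)$ and $\delta=\delta(r)$. Let $A,B$ be the two sets of checkpoints.
\item Solve \eqref{eq:replay} together with $h=N\min\{1,(2-R/\delta)_+\}$.
\item If $R\le\delta$, choose the rung $t$ with the least residual. Otherwise choose a rung $t$ that attains $R$.
\item Following \eqref{eq:replay}, bring Player~1 to $a_t$ in $t-1$ updates and Player~2 to $b_t$ in $N-t$ updates.
\end{enumerate}
\end{algo}

Lemma~\ref{lem:fixed} shows that Step~2 has a solution. Every update in Step~4 is legal.

\section{Convergence Analysis}

We first treat candidate sets that are given in advance. The only requirement is that training does not leave them. All proofs are in the appendix.

\begin{theorem}[Closed candidate sets]\label{thm:closed}
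Assume A\ref{a:learn}. Let $C_x\subseteq X$ and $C_y\subseteq Y$ be nonempty and compact, with
\[
T_1(C_x\times\cP(C_y))\subseteq C_x,\qquad S_1(C_y\times\cP(C_x))\subseteq C_y.
\]
From any $(x,y)\in C_x\times C_y$ and for any $N\ge1$, some sequence of $N-1$ full-effort updates against single members of these sets ends with $\rho\le\Gap(x,y)/N$. In particular, $C_x\times C_y$ contains a zero of $\rho$. If $\Gap^2\le\Lambda\rho$ everywhere, some sequence of at most $8\Lambda/\eps$ such updates ends with $\Gap\le\eps$.
\end{theorem}

The main theorem needs no supplied candidates. Its second part uses the following condition.

\begin{assumption}[No spurious rest points]\label{a:rest}
If $\rho(x,y)=0$, then $\Gap(x,y)=0$, and $T_\tau(x,y)=x$ and $S_\tau(y,x)=y$ for all $\tau$.
\end{assumption}

Let $M(\delta)$ be the sum, over $X$ and $Y$, of the largest size of a subset with all pairwise distances greater than $\delta$.

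\begin{theorem}[Past checkpoints suffice]\label{thm:main}
Assume A\ref{a:learn}, and start from any pair. Let $0<\eps\le\Delta$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item Alg.~\ref{alg} reaches an $\eps$-stationary pair within $16M(\delta(\eps))\Delta/\eps$ updates. For gradient learners, a suitable $\delta(\cdot)$ makes this $(O(GD/\eps))^{2d+1}$.
\item Under A\ref{a:rest}, Alg.~\ref{alg} either stops at a Nash equilibrium or satisfies $\Gap(x^k,y^k)\to0$ along its entire sequence of iterates.
\item For gradient learners, there is a variant that uses only $X,Y,G,\eta$ and the gradients of $f$ at pairs of checkpoints. It reaches an $\eps$-stationary pair within $\exp(O(dGD/\eps))$ updates, and it satisfies (b).
\end{enumerate}
\end{theorem}

Without A\ref{a:rest}, the iterates may leave an $\eps$-stationary pair unless we stop there, as is done in \cite{zzp}. For generic smooth games without boundary equilibria, one can instead land on an equilibrium. Ordinary self-play with the latest opponent then stays there forever.

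\begin{theorem}[Exact arrival]\label{thm:exact}
Consider gradient learners on $X,Y\subset\R^d$, started at $(x^0,y^0)$, with $f\in C^2$. Suppose that there are finitely many first-order equilibria, all in the interior of $X\times Y$. At each equilibrium $(x^*,y^*)$, let $H=(\partial_{x_i}\partial_{y_j}f(x^*,y^*))_{ij}$ and $g=-\nabla_xf(x^*,y^0)$, and suppose that
\[
\det H\ne0,\qquad \det\big[g,\;HH^\top g,\;\dots,\;(HH^\top)^{d-1}g\big]\ne0 .
\]
Then some finite sequence of legal updates ends exactly at a first-order equilibrium. For fixed $y^0$, the hypotheses hold on an open dense subset of the $C^2$ payoffs that have no boundary equilibrium.
\end{theorem}

Finally, consider a rule that knows nothing about the game, a batched form of the one in \cite{bansal}. At iteration $k\ge0$, a fair coin selects a player, and an integer $m\ge1$ is drawn from a fixed law with unbounded support. Then $m$ opponents are drawn independently and uniformly from the other player's $k+1$ iterates so far. The selected player makes a full-effort update against their uniform mixture.

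We allow estimation error here. For each $\xi>0$, we require that from some deterministic iteration on, the update is within $\xi$ of the exact one with probability at least $1/2$, given the past and the draws. Unbiased Monte Carlo gradients with bounded variance and growing sample sizes meet this requirement.

\begin{theorem}[Random past opponents]\label{thm:random}
Assume A\ref{a:learn}. For every $\eps>0$ there is a constant $c>0$ such that, almost surely, the random rule satisfies
\[
\liminf_{K\to\infty}\frac1K\,\#\{k<K:\rho(x^k,y^k)\le\eps\}\ge c .
\]
In particular, with the stopping test $\rho\le\eps$ it halts almost surely.
\end{theorem}

\textbf{Discussion.} Thm.~\ref{thm:closed} gives the usual single-agent rates, but it only asserts that a good order of opponents exists. Thms.~\ref{thm:closed}--\ref{thm:exact} assume exact updates, and their bounds do not count the work of solving \eqref{eq:replay}. By \cite{bcch}, no rule that learns a general smooth game from value and gradient queries can have a bound polynomial in $d$ and $1/\eps$. The constant $c$ in Thm.~\ref{thm:random} depends on the game, the learners and the law of $m$, and may be extremely small. A first-order equilibrium need not be a local optimum for either player, since pairs of local optima may not exist.

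\section{Examples}\label{sec:examples}

We report no numerical experiments. The examples below use gradient learners and can be checked directly.

\subsection{Stochastic games}

Consider a finite zero-sum stochastic game with discount factor $\gamma<1$ and an initial distribution $p_0$ of full support. If the policies are smooth neural networks with weights in compact convex sets, then $f$ is smooth. Thms.~\ref{thm:main}(a) and~\ref{thm:random} therefore give approximate first-order equilibria, with no condition on width or initialization.

Next let each side be a team, and let each member have its own tabular stationary policy. With all others fixed, a member faces a Markov decision process. By gradient domination \cite{agarwal}, its gain from any deviation is at most $\kappa=((1-\gamma)\min_s p_0(s))^{-1}$ times its largest linearized gain, and hence at most $\kappa w$. By \eqref{eq:w}, an $\eps$-stationary pair is an $O(\sqrt\eps)$-Nash equilibrium of the two-team game.

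With one member per side, $\Gap\le\kappa w$. Thus A\ref{a:rest} holds, and $\Gap^2\le\Lambda\rho$ with $\Lambda=4\eta\kappa^2(G+D/\eta)^2$. Thm.~\ref{thm:main} gives last-iterate convergence of plain projected policy gradient. Thm.~\ref{thm:closed} gives $O(1/\eps)$ updates when all policies are candidates, the same order as the single-agent rate in \cite{xiao}.

\subsection{Recent opponents are not enough}

Let $\sigma$ be smooth, odd and nondecreasing, with $\sigma'\le5$ and $\sigma=1/2$ on $[1/8,\infty)$. On $[-1,1]^2$ take
\[
f(x,y)=xy-\int_0^x\sigma+\int_0^y\sigma,\qquad \partial_xf=y-\sigma(x),\quad \partial_yf=x+\sigma(y),
\]
and $\eta\le1/6$. The origin is the only first-order equilibrium. Indeed, $x=\pm1$ forces $y=x$, and then Player~1 moves inward. If $|x|<1$, then $y=\sigma(x)$ and $x=-\sigma(y)$, so $x=y=0$.

Suppose every opponent used lies within $1/8$ of the other player's current policy. We claim that $Q=(-1/8,1/8)^2$ cannot be entered from outside, for any efforts, even if both players move at once. Consider a step into $Q$ from a point with $|x|\ge1/8$. Steps have length at most $1/4$, so $|y|<3/8$, and every opponent $v$ has $|v|\le1/2$. Then $x(\sigma(x)-v)\ge0$, so $|x|$ does not decrease, a contradiction. The case $|y|\ge1/8$ is the same.

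This rules out the latest opponent and, for small $\eta$, any fixed window of recent opponents. In contrast, Thm.~\ref{thm:exact} applies whenever $y^0\ne0$.

\subsection{The hardest opponent is not enough}\label{sec:hard}

Take $f(x,y)=(x-y)^2$ on $[0,1]^2$, with $\eta\le1/4$ and initial pair $(1/2,1)$. Run the rule of \cite{zzp} with all policies as candidates. The hardest opponent for $y$ is $u=y$, against which its gradient vanishes, so $y$ stays at $1$. The hardest opponent for $x$ is the farther endpoint, so $x\le1/2+\eta\le3/4$ forever. Every first-order equilibrium, however, has $x=y$.

\subsection{The zero-sum property is necessary}

Let $X=Y$ be the unit disc and let $U$ be the rotation by $\theta\in(0,\pi/2)$. The players minimize, respectively,
\[
-\ip{x}{Uy}-\tfrac12\|x\|^2+\tfrac12\|y\|^2\qquad\text{and}\qquad -\ip{y}{Ux}-\tfrac12\|y\|^2+\tfrac12\|x\|^2 .
\]
The sum is $-2\cos\theta\,\ip xy$, so the game is arbitrarily close to zero-sum when $\theta$ is near $\pi/2$. If $\|x\|=1$, then $\|x+\tau\eta(x+Uv)\|\ge1$ for every mean opponent $v$. The same holds for $y$. Learners that start on the unit circles therefore stay there under every rule.

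A first-order equilibrium on the circles would need $Uy=\pm x$ and $Ux=\pm y$. This gives $U^2x=\pm x$, which is impossible. By compactness the residual stays bounded away from zero, although the origin is an equilibrium. Our theorems thus cannot be explained by the learners simply visiting the whole policy space.

\section{Conclusion}

In zero-sum games with compact policy spaces, past checkpoints suffice to bring any two continuous improving learners to an approximately stationary pair. When there are no spurious rest points, they also suffice for last-iterate convergence to the Nash set. Two questions remain open. The first is whether some legal schedule makes $\rho(x^k,y^k)\to0$ in every such game. The second is whether reverse replay can be made polynomial in tabular two-player stochastic games.

\appendix
\section{Proofs}

Two lemmas are used throughout. The first is where the zero-sum property enters.

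\begin{lemma}[Gains telescope]\label{lem:tel}
Every $s$-ladder of length $N$ and height $h$ from $(x,y)$ satisfies
\[
\sum_{1\le t\le h}\rho(a_t,b_t)\le\Gap(x,y)+2N\omega(s).
\]
\end{lemma}

\begin{proof}
For $1\le t\le N$,
\[
0\le E_{\tau_t}(a_t,b_t)\le f(a_t,b_{t-1})-f(a_{t+1},b_t)+2\omega(s).
\]
The differences on the right sum to $f(x,b_0)-f(a_{N+1},y)\le\Gap(x,y)$. For $t\le h$ we have $\tau_t=1$, so $\rho(a_t,b_t)\le E_{\tau_t}(a_t,b_t)$.
\end{proof}

\begin{lemma}[Reverse replay has a solution]\label{lem:fixed}
Let $A\subset X$ and $B\subset Y$ be finite and nonempty, and let $\chi\colon[0,\infty)\to[0,N]$ be continuous. For every $(x,y)\in X\times Y$, the system \eqref{eq:replay} has a solution with $h=\chi(R)$.
\end{lemma}

\begin{proof}
The set $\cP(A)^N\times\cP(B)^N\times[0,N]$ is compact, convex and finite-dimensional. Given a point $((\mu_t),(\nu_t),h)$ in it, compute the efforts from $h$. Run $a_{t+1}=T_{\tau_t}(a_t,\nu_t)$ upward from $a_1=x$, and run $b_{t-1}=S_{\tau_t}(b_t,\mu_t)$ downward from $b_N=y$. Map the point to $((\mu_A(a_t)),(\nu_B(b_t)),\chi(R))$. This is a continuous self-map. Brouwer's theorem gives a fixed point, which is the required solution.
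\end{proof}

\subsection{Proof of Theorem~\ref{thm:closed}}

Let $A\subseteq C_x$ and $B\subseteq C_y$ be finite $\delta$-nets, and apply Lemma~\ref{lem:fixed} with $\chi\equiv N$. All efforts equal one, so the closure hypothesis keeps every $a_t$ in $C_x$ and every $b_t$ in $C_y$. Hence $R\le\delta$, and the solution is an $s(\delta)$-ladder.

Let $\delta\to0$ and pass to a convergent subsequence. The limit is a $0$-ladder of height $N$ inside $C_x\times C_y$. By Lemma~\ref{lem:tel}, some rung $t$ has $\rho\le\Gap(x,y)/N$. It is reached by $t-1$ updates against $b_1,\dots,b_{t-1}$ and $N-t$ updates against $a_N,\dots,a_{t+1}$. Letting $N\to\infty$ gives a zero of $\rho$ by compactness.

Now suppose $\Gap^2\le\Lambda\rho$, and let the current gap be $\Gamma>\eps$. With $N=\lceil4\Lambda/\Gamma\rceil$, the new gap is at most $\sqrt{\Lambda\Gamma/N}\le\Gamma/2$. This takes at most $4\Lambda/\Gamma$ updates. Repeating and summing the geometric series gives at most $8\Lambda/\eps$ updates. \qed

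\subsection{Proof of Theorem~\ref{thm:main}}

We establish three properties of a stage that starts with residual $r>0$.
\begin{enumerate}[label=(P\arabic*),itemsep=0pt]
\item It makes at most $8\Delta/r$ updates.
\item It ends with $\rho\le r/2$, or it creates a checkpoint at distance greater than $\delta(r)$ from all checkpoints that this player had before the stage.
\item Under A\ref{a:rest}, the largest gap during the stage tends to zero as $r\to0$, uniformly over histories.
\end{enumerate}

\textbf{Properties (P1) and (P2).}
A stage makes $N-1\le8\Delta/r$ updates, which is (P1).

If $R\ge2\delta$ in Step~2, then $h=0$ and both sequences are constant. Since $x\in A$ and $y\in B$, this gives $R=0$, a contradiction. Hence $R<2\delta$, and the solution is an $s(\delta)$-ladder. Lemma~\ref{lem:tel} and \eqref{eq:delta} give
\begin{equation}\label{eq:sum}
\sum_{1\le t\le h}\rho(a_t,b_t)\le\Gap(x,y)+r/8 .
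\end{equation}
If $R\le\delta$, then $h=N$, and the chosen rung has $\rho\le(\Delta+r/8)/N\le r/4$. If $R>\delta$, the chosen rung has a coordinate at distance greater than $\delta$ from that player's checkpoints. This proves (P2).

\textbf{Part (a).}
Call a stage \emph{halving} if it ends with $\rho\le r/2$. By (P2) and the monotonicity of $\delta(\cdot)$, each non-halving stage with $r>\eps$ creates a checkpoint at distance greater than $\delta(\eps)$ from those held before. Choose one from each such stage. For each player the chosen checkpoints are separated from one another and from the initial policy. Therefore
\begin{equation}\label{eq:finite}
\text{over the whole run, fewer than $M(\delta(\eps))$ non-halving stages start with $r>\eps$.}
\end{equation}

Consider the stages before the first one that starts with $r\le\eps$, and cut after each non-halving stage. This gives at most $M(\delta(\eps))$ blocks. Within a block, $r$ at least halves from each stage to the next and stays above $\eps$. By (P1), a block makes at most $16\Delta/\eps$ updates. This proves the bound. The argument applies equally after any finite history.

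For gradient learners, $\omega(s)\le Gs$, $s(\delta)\le4\eta L\delta\le4\delta$ and $N(r)\le9\Delta/r$. So $\delta(r)=r^2/(576G\Delta)$ satisfies \eqref{eq:delta}. The volume bound $M(\delta)\le2(1+2D/\delta)^d$ gives the stated estimate.

\textbf{Property (P3).}
By part (a) and compactness, $\rho$ has a zero. By A\ref{a:rest} this is a saddle point; let $V$ be its value. Then $\Gap(x,y)=e_X(x)+e_Y(y)$, where
\[
e_X(x)=\max_vf(x,v)-V,\qquad e_Y(y)=V-\min_uf(u,y)
\]
are continuous and nonnegative. Compactness, A\ref{a:rest} and $\rho\le\Gap$ give two uniform statements:
\begin{enumerate}[label=(F\arabic*),itemsep=0pt]
\item $\Gap(a,b)\to0$ as $\rho(a,b)\to0$.
\item $\max_\tau\dist(T_\tau(a,b),a)\to0$ as $\Gap(a,b)\to0$.
\end{enumerate}
Write $o(1)$ for a quantity that vanishes uniformly as $r\to0$. By (F1), $\Gap(x,y)=o(1)$. By \eqref{eq:sum} and (F1) again, $e_X(a_t)$ and $e_Y(b_t)$ are $o(1)$ for all $t\le h$.

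If $h<N$, let $n=\lfloor h\rfloor+1$. The efforts vanish after index $n$, so $b_t=y$ for $t\ge n$ and $a_t=a_{n+1}$ for $t>n$. If $n=1$, then $a_n=x$. Otherwise $a_n$ is within $s(\delta)=o(1)$ of $T_1(a_{n-1},b_{n-1})$, and hence within $o(1)$ of $a_{n-1}$ by (F2). In both cases $\Gap(a_n,b_n)=e_X(a_n)+e_Y(y)=o(1)$. Applying (F2) once more gives $e_X(a_{n+1})=o(1)$.

Every iterate of the stage has the form $(a_i,b_j)$ with $1\le i,j\le N$. Its gap is $e_X(a_i)+e_Y(b_j)=o(1)$, which proves (P3).

\textbf{Part (b).}
If the algorithm stops, A\ref{a:rest} shows that it stops at a Nash equilibrium. Otherwise fix $\alpha>0$. By (P3), choose $\beta_1>0$ so that stages with $r\le\beta_1$ keep $\Gap\le\alpha$. Then choose $\beta_2\in(0,\beta_1]$ so that stages with $r\le\beta_2$ keep $\Gap\le\beta_1$.

By \eqref{eq:finite}, after some time every stage with $r>\beta_2$ is halving. Some later stage therefore starts with $r\le\beta_2$. From then on every stage starts with $r\le\beta_1$. Indeed, a stage with $r\le\beta_2$ ends with $\rho\le\Gap\le\beta_1$, and a stage with $\beta_2<r\le\beta_1$ is halving. All subsequent iterates thus have $\Gap\le\alpha$.

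\textbf{Part (c).}
Set $\delta=2^{-N-7}r/G$ and $\delta'=4^{-N}\delta$. Both are nondecreasing in $r$. The residual $r$ is determined by the gradient at the current pair.

In Step~2, compute both recursions in \eqref{eq:replay} using, at rung $t$, the interpolated gradient
\[
\mathbb E_{u\sim\mu_A(a_t),\,v\sim\nu_B(b_t)}\nabla f(u,v).
\]
This involves only pairs of checkpoints. The proof of Lemma~\ref{lem:fixed} applies unchanged, and again $R<2\delta$. Each interpolated partial gradient is within $8L\delta$ of the true one at $(a_t,b_t)$. The planned sequences therefore form an $8\delta$-ladder for the true learners. Since $16GN\delta\le r/8$, inequality \eqref{eq:sum} still holds.

In Step~3, when $R\le\delta$, minimize $\hat\rho_t=(\|a_{t+1}-a_t\|^2+\|b_{t-1}-b_t\|^2)/(2\eta)$ instead of $\rho$. In Step~4, the real learners train against $\nu_B(b_j)$ and $\mu_A(a_j)$ with the planned efforts. Let $\tilde a_j$ be Player~1's actual policies, and put $e_j=\|\tilde a_j-a_j\|$. Projection is nonexpansive and $\eta L\le1$, so
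\begin{equation}\label{eq:track}
e_1=0,\qquad e_{j+1}\le2e_j+2\dist(a_j,A).
\end{equation}
The same holds for Player~2, with the indices reversed. In particular, all deviations from the plan are at most $2^{N+1}\delta=r/(64G)$. Hence (P3) carries over from the planned ladder to the actual iterates, and (P1) is unchanged.

It remains to check (P2) with $\delta'$ in place of $\delta$. Suppose first that $R\le\delta$. All steps have length at most $\eta G$, which gives $|\hat\rho_t-\rho(a_t,b_t)|\le16G\delta$. Also, when both arguments move by at most $e$, each of $x-T_1(x,y)$ and $y-S_1(y,x)$ changes by at most $4e$, so $\rho$ changes by at most $8Ge$. The stage therefore ends with
\[
\rho\le r/4+32G\delta+2^{N+4}G\delta\le r/2 .
\]

Suppose instead that $R>\delta$, say with $\dist(a_t,A)>\delta$ at the chosen rung. If $\tilde a_1,\dots,\tilde a_t$ were all within $\delta'$ of $A$, then \eqref{eq:track} would give $e_{j+1}\le4e_j+2\delta'$. It would follow that
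\[
\dist(a_t,A)\le e_t+\delta'\le4^{t-1}\delta'\le\delta,
\]
a contradiction. So (P2) holds with $\delta'$.

Parts (a) and (b) follow from (P1)--(P3) as before. Finally, $\log M(\delta'(\eps))=O(dGD/\eps)$, which gives the stated bound. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

Call an equilibrium \emph{approachable} from a finite legal history if extensions of that history end arbitrarily close to it. By Thm.~\ref{thm:main}(a) and compactness, every history has an approachable equilibrium. The set of approachable equilibria is finite and can only shrink under extension. Choose a history for which it is smallest, and let $z^*=(x^*,y^*)$ belong to it. Then $z^*$ is approachable from every further extension. Since $z^*$ is interior, $\nabla f(z^*)=0$.

\textbf{Creating new directions.}
Suppose a checkpoint $v$ has $p=-\nabla_xf(x^*,v)\ne0$. For small $\lambda>0$, extend the history to within $\lambda^2$ of $z^*$. Then let Player~1 take one step against $v$ with effort $\lambda/\eta$. The projection is inactive, so the new checkpoint is $u=x^*+\lambda p+O(\lambda^2)$. It satisfies
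\[
\nabla_yf(u,y^*)=\lambda H^\top p+o(\lambda).
\]
In the same way, from a checkpoint $u$ with $q=\nabla_yf(u,y^*)\ne0$ we can create a checkpoint $v'$ with
\[
-\nabla_xf(x^*,v')=-\lambda Hq+o(\lambda).
\]
Since $H$ is invertible, both operations act continuously on directions.

Put $P=-HH^\top$. Start from $v=y^0$ and alternate the two operations. We obtain checkpoints $v_0,\dots,v_d$ for which the directions of $-\nabla_xf(x^*,v_j)$ are as close as we wish to those of $P^jg$. We also obtain checkpoints $u_0,\dots,u_d$ for which the directions of $\nabla_yf(u_j,y^*)$ are as close as we wish to those of $H^\top P^jg$.

\textbf{Landing.}
The matrix $P$ is negative definite, so all coefficients of its monic characteristic polynomial are positive. By the Cayley--Hamilton theorem, a strictly positive combination of $g,Pg,\dots,P^dg$ vanishes. These vectors span $\R^d$ by hypothesis. Hence the origin lies in the interior of their convex hull.

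This property survives positive rescaling of each vector, small perturbations, and multiplication by $H^\top$. So there is $\beta>0$ such that, for all $(x,y)$ near $z^*$, the convex hulls of $\{-\nabla_xf(x,v_j)\}_j$ and of $\{\nabla_yf(u_j,y)\}_j$ both contain the ball of radius $\beta$ about the origin. Extend the history to such a pair within $\eta\beta$ of $z^*$. One update against a suitable mixture takes Player~1 to $x^*$. One more takes Player~2 to $y^*$.

\textbf{Genericity.}
Having no boundary equilibrium is an open condition on $f$, by compactness. Within this class the equilibria are the critical points of $f$. Add the requirement that all critical points be nondegenerate. The resulting set of hypotheses is open by the implicit function theorem.

For density, add a small linear function to $f$. By Sard's theorem, almost every choice makes all critical points nondegenerate, and so finite in number. Almost every choice also keeps them off $X\times\{y^0\}$, whose image under $\nabla f$ has measure zero.

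Next add $C^2$-small bump functions near each $(x^*,y^*)$ and each $(x^*,y^0)$, without moving or creating critical points. The first kind makes each $H$ invertible with distinct singular values. The second makes each $g$ orthogonal to no eigenvector of the corresponding $HH^\top$. Both determinants are then nonzero. \qed

\subsection{Proof of Theorem~\ref{thm:random}}

\textbf{Constants.}
Let $N=\lceil4\Delta/\eps\rceil$. Choose $\delta>0$ such that $2\omega(s(\delta))\le\eps/4$, and such that $\rho$ changes by at most $\eps/2$ when each argument moves by at most $\delta$.

By uniform continuity there is $\xi\in(0,\delta)$ with the following property. Suppose a plan of at most $N$ updates is executed with each mixture within $2\xi$ of the planned one, and with each update error at most $\xi$. Then both final policies are within $\delta$ of the planned ones.

Partition $X$ and $Y$ into Borel \emph{cells} of diameter at most $\delta$, with $J$ cells in total. Split each cell into at most $J'$ subcells of diameter at most $\xi$. Fix a batch size $m$ that has probability $\pi>0$. Take it large enough that every mixture with at most $J$ atoms is within $\xi$ of a uniform mixture of $m$ of those atoms, repetitions allowed.

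\textbf{One epoch.}
Call a cell \emph{$p$-heavy at time $K$} if it contains at least $pK$ of the corresponding player's first $K$ iterates. Condition on these iterates, and suppose each player has a $p$-heavy cell. From each $p$-heavy cell, choose a representative in its most visited subcell. Let $A,B$ be the two sets of representatives. At any iteration $k\in[K,2K)$, a uniform draw falls within $\xi$ of a given representative with probability at least $p/(2J')$.

Divide $[K,2K)$ into $\lfloor K/N\rfloor$ blocks of $N$ consecutive iterates. Call a block \emph{good} if its last iterate is $\eps$-stationary or has a coordinate in a cell that was not $p$-heavy at time $K$.

Apply Lemma~\ref{lem:fixed} with $\chi\equiv N$, starting from the first iterate of a block. If $R\le2\delta$, Lemma~\ref{lem:tel} gives a rung with $\rho\le\eps/2$. Otherwise some rung has a coordinate at distance greater than $2\delta$ from that player's representatives. In either case, a plan of $N-1$ full-effort updates against mixtures of representatives leads to this rung.

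For large $K$, the random rule follows the plan within the tolerances above with conditional probability at least
\[
q=\Big(\frac\pi4\Big(\frac p{2J'}\Big)^m\Big)^N>0 .
\]
The factor $1/4$ accounts for the coin and for the estimation error. When the plan is followed, the block is good. In the first case, its last iterate has $\rho\le\eps$. In the second, one coordinate is farther than $\delta$ from all representatives, and so lies in no $p$-heavy cell.

By the Azuma--Hoeffding inequality, at least $qK/(2N)$ blocks are good, except with probability $e^{-\Omega(K)}$. One of two things then happens:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item At least $qK/(4N)$ iterates in $[K,2K)$ are $\eps$-stationary.
\item Some cell that was not $p$-heavy receives at least $qK/(4NJ)$ iterates.
\end{enumerate}
Put $p'=\min\{p/2,\,q/(8NJ)\}$. Every $p$-heavy cell at time $K$ is $p'$-heavy at time $2K$. In case (ii), at least one further cell is $p'$-heavy.

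\textbf{Combining epochs.}
At any time $K$, each player has a $(1/J)$-heavy cell. Start with $p=1/J$, and apply the argument to the epochs beginning at $K,2K,\dots,2^{J-1}K$, replacing $p$ by $p'$ each time. These thresholds are deterministic and do not depend on $K$. There are only $J$ cells, so case (ii) cannot occur in all $J$ epochs.

Hence there is $c_0>0$ such that, except with probability $e^{-\Omega(K)}$, at least $c_0K$ of the first $2^JK$ iterates are $\eps$-stationary. By the Borel--Cantelli lemma, almost surely this holds for all large $K$. The theorem follows with $c=2^{-J}c_0$. \qed

\end{document}
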